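\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argstat}{arg\,stat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathscr{X}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cZ}{\mathscr{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Stationary action along characteristics via a single first variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A short, self-contained proof is given of the theorem of Basco, Dower, McEneaney, and Yegorov that the stationary action trajectories of a mechanical system on a Hilbert space are the characteristics along which the remaining action is at all times stationary in the momentum. The proof does not differentiate the flow, and requires only a bounded, self-adjoint, coercive inertia operator, a potential with Lipschitz gradient, and a differentiable terminal cost. Their accompanying verification results are recovered if, in addition, the potential is $C^2$ and the terminal cost is $C^1$.
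\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamilton's principle allows two point boundary value problems (TPBVPs) for conservative systems to be treated as control problems, with the velocity as input and the action as cost, see for example \cite{DM}. On long horizons the action need not be convex, and its stationary points take the place of its minimizers \cite{MD}. In a parallel development, Chow, Darbon, Osher, and Yin \cite{CDOY} and Yegorov and Dower \cite{YD} replaced optimization over input trajectories by optimization over one vector, the initial momentum of a characteristic.

Basco, Dower, McEneaney, and Yegorov \cite{BDMY} brought these ideas together. Their main equivalence \cite[Theorem 4.11]{BDMY} says that a stationary velocity exists exactly when there is a characteristic whose momentum renders the remaining action stationary at every time, and that this characteristic supplies the velocity. Their proof assumes $C^4$ data with several uniformly bounded derivatives. It differentiates the flow with respect to the initial state, differentiates the resulting evolution operators, obtains an integral formula for the gradient of the cost, and derives a linear final value problem for that gradient \cite[Lemmas 4.5, 4.6, Propositions 4.7, 4.8]{BDMY}. The Euler--Lagrange description of stationary velocities is quoted from earlier work.

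The proof given here needs none of these steps. One integration by parts yields the Euler--Lagrange description. It also shows that a change of momentum alters the remaining action, to first order, by $\ip{r}{\eta_T}$, where $\eta_T$ is the displacement of the terminal position and $r$ is the defect in the transversality condition. If $r=0$, stationarity at every time is immediate. If $r\ne0$, a small push in the direction $r$ shortly before the terminal time gives $\eta_T$ a positive component along $r$, and stationarity fails. Only Lipschitz dependence on initial data is used. The theorem therefore extends to potentials with Lipschitz gradient and differentiable terminal costs, for which the gradient studied in \cite{BDMY} need not exist.

The ingredients are classical. The integration by parts is the first variation formula with free endpoints, see \cite[Chapter 3]{GF} or \cite[Chapter 9]{A}. The effect of the push is an elementary case of the short time twist property of convex Hamiltonians, see \cite{Be}. The transversality condition is also used in \cite{CDOY}, as a check on computed momenta. The contribution of this paper is the observation that these facts suffice, without any linearized or adjoint equation.

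Section \ref{sec:prelim} fixes the notation and assumptions, and Section \ref{sec:variation} contains the first variation formula. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:main}. Sections \ref{sec:initial} and \ref{sec:verify} recover the companion results of \cite{BDMY} under slightly more regularity. An example follows in Section \ref{sec:example}, and two standard lemmas on differential equations are proved in the Appendix.

\section{Preliminaries and standing assumptions}
\label{sec:prelim}

Let $\cX$ be a real Hilbert space, and fix a terminal time $T\ge0$. Derivatives are understood in the sense of Fr\'echet, and $\nabla$ denotes their Riesz representation. For $t\in[0,T]$, write $\cU[t,T]\doteq L^2([t,T];\cX)$. The \emph{action} of a velocity $u\in\cU[t,T]$ applied from the position $x\in\cX$ is
\begin{equation}
\label{eq:J}
J_T(t,x,u)\doteq\int_t^T\Big(\tfrac12\ip{u_s}{\M u_s}-V(x_s)\Big)\,ds+\psi(x_T),
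\qquad
x_s\doteq x+\int_t^s u_\sigma\,d\sigma .
\end{equation}
The standing assumptions are that $\M$ is a bounded self-adjoint operator on $\cX$, that $V,\psi:\cX\to\R$ are differentiable, and that for some $m>0$, $K\ge0$,
\begin{equation}
\label{eq:ass}
\ip{x}{\M x}\ge m\|x\|^2,
\qquad
\|\nabla V(x)-\nabla V(y)\|\le K\|x-y\|
\qquad\forall\,x,y\in\cX .
\end{equation}
These follow from the assumptions of \cite{BDMY}, where $V,\psi\in C^4$, and $\nabla^2\psi$ and the derivatives of $V$ of orders two to four are bounded.

\begin{definition}
Given a real valued function $F$ on a Banach space $\cZ$, the set $\argstat_{\zeta\in\cZ}F(\zeta)$ of \emph{stationary points} consists of those $\zeta$ for which $F(\zeta+h)-F(\zeta)=o(\|h\|)$ as $h\to0$.
\end{definition}

A \emph{characteristic} is a $C^1$ solution $(\bar x,\bar p)$ of
\begin{equation}
\label{eq:char}
\dot{\bar x}_s=-\M^{-1}\bar p_s,
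\qquad
\dot{\bar p}_s=\nabla V(\bar x_s),
\end{equation}
with signs as in \cite{BDMY}. Its \emph{velocity} is $-\M^{-1}\bar p$, and its \emph{defect} is the vector
\begin{equation}
\label{eq:r}
r\doteq\nabla\psi(\bar x_T)-\bar p_T .
\end{equation}
The vector field $f(x,p)\doteq(-\M^{-1}p,\nabla V(x))$ of \eqref{eq:char} is globally Lipschitz on $\cX^2$, so the Picard--Lindel\"of theorem applies in the following form, proved in the Appendix.

\begin{lemma}
\label{lem:flow}
For each $Y\in\cX^2$, system \eqref{eq:char} has a unique solution $\sigma\mapsto\Phi_\sigma(Y)$ with $\Phi_0(Y)=Y$, and it is defined on all of $\R$. There is a constant $L$ such that $\Phi_\sigma$ is $L$-Lipschitz for all $\sigma\in[0,T]$.
\end{lemma}

The second cost of interest is the restriction of the action to characteristics, that is,
\begin{equation}
\label{eq:Jbar}
\bar J_T(t,x,p)\doteq J_T(t,x,-\M^{-1}\bar p),
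\qquad
(\bar x_s,\bar p_s)\doteq\Phi_{s-t}(x,p),\quad s\in[t,T].
\end{equation}

\section{First variation of the action}
\label{sec:variation}

A \emph{variation} on $[t,T]$ is a path $\eta_s=\eta_t+\int_t^s\dot\eta_\sigma\,d\sigma$ with $\eta_t\in\cX$ and $\dot\eta\in\cU[t,T]$. Its size is measured by $\|\eta\|_1\doteq\|\eta_t\|+\|\dot\eta\|_{\cU[t,T]}$. By the Cauchy--Schwarz inequality, $\max_s\|\eta_s\|=O(\|\eta\|_1)$.

\begin{lemma}
\label{lem:variation}
Given $t\in[0,T]$, $x\in\cX$, and $\bar u\in\cU[t,T]$, set $\bar x_s\doteq x+\int_t^s\bar u_\sigma\,d\sigma$. Let $\bar p$ be any primitive of $s\mapsto\nabla V(\bar x_s)$, and define $r$ by \eqref{eq:r}. Then, as $\|\eta\|_1\to0$,
\begin{equation}
\label{eq:variation}
\begin{aligned}
&J_T(t,x+\eta_t,\bar u+\dot\eta)-J_T(t,x,\bar u)\\
&\qquad=\int_t^T\ip{\M\bar u_s+\bar p_s}{\dot\eta_s}\,ds+\ip{\bar p_t}{\eta_t}+\ip{r}{\eta_T}+o(\|\eta\|_1).
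\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Expand the three terms of \eqref{eq:J} to first order. The remainders under the integral are at most $\frac12\|\M\|\|\dot\eta_s\|^2$ and $\frac12K\|\eta_s\|^2$ in absolute value, and that of $\psi$ is $o(\|\eta_T\|)$. The left-hand side of \eqref{eq:variation} is therefore
\[
\int_t^T\Big(\ip{\M\bar u_s}{\dot\eta_s}-\ip{\dot{\bar p}_s}{\eta_s}\Big)\,ds+\ip{\nabla\psi(\bar x_T)}{\eta_T}+o(\|\eta\|_1).
\]
Integrating $\ip{\dot{\bar p}_s}{\eta_s}$ by parts gives \eqref{eq:variation}.
\end{proof}

\begin{corollary}
\label{cor:EL}
The stationary points of $J_T(t,x,\cdot)$ are exactly the velocities of the characteristics with $\bar x_t=x$ and $r=0$.
\end{corollary}

\begin{proof}
Fix $\bar u\in\cU[t,T]$, and choose in Lemma \ref{lem:variation} the unique primitive $\bar p$ for which $r=0$. With $\eta_t=0$, \eqref{eq:variation} says that $\nabla_uJ_T(t,x,\bar u)=\M\bar u+\bar p$. This vanishes exactly when $(\bar x,\bar p)$ satisfies \eqref{eq:char}.
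\end{proof}

Formula \eqref{eq:variation} also compares neighbouring characteristics.

\begin{corollary}
\label{cor:expansion}
Fix $s\in[0,T]$ and a characteristic $(\bar x,\bar p)$ with defect $r$. For $h=(a,b)\in\cX^2$, let $\bar x+\eta$ be the position along the characteristic that passes through $(\bar x_s+a,\bar p_s+b)$ at time $s$. Then, as $h\to0$,
\begin{equation}
\label{eq:key}
\bar J_T(s,\bar x_s+a,\bar p_s+b)-\bar J_T(s,\bar x_s,\bar p_s)
=\ip{\bar p_s}{a}+\ip{r}{\eta_T}+o(\|h\|).
\end{equation}
\end{corollary}

\begin{proof}
Apply \eqref{eq:variation} on $[s,T]$ with $\bar u=-\M^{-1}\bar p$, so that the integral vanishes. Lemma \ref{lem:flow} gives $\|\eta_\sigma\|\le L\|h\|$ and $\|\dot\eta_\sigma\|\le L\|h\|/m$ for $\sigma\in[s,T]$, whence $\|\eta\|_1=O(\|h\|)$.
\end{proof}

\section{Stationary action and characteristics}

\subsection{Equivalence of the stationary control problems}
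\label{sec:main}

The main result can now be proved. It is \cite[Theorem 4.11]{BDMY}, under the weaker assumptions of Section \ref{sec:prelim}.

\begin{theorem}
\label{thm:main}
Under the standing assumptions, for any $t\in[0,T]$ and $x\in\cX$, the following are equivalent:
\begin{enumerate}
\item[(i)] the set $\argstat_{u\in\cU[t,T]}J_T(t,x,u)$ is nonempty;
\item[(ii)] there is a characteristic $(\bar x,\bar p)$ with $\bar x_t=x$ such that
\begin{equation}
\label{eq:stat-p}
\bar p_s\in\argstat_{p\in\cX}\bar J_T(s,\bar x_s,p)\qquad\forall\,s\in[t,T].
\end{equation}
\end{enumerate}
Moreover, the elements of the set in (i) are exactly the velocities $\bar u=-\M^{-1}\bar p$ of the characteristics in (ii).
\end{theorem}

\begin{proof}
If $t=T$, then $\cU[t,T]=\{0\}$ and $\bar J_T(T,x,\cdot)$ is constant, so all assertions hold. Let $t<T$. By Corollary \ref{cor:EL}, it suffices to show that a characteristic satisfies \eqref{eq:stat-p} if and only if $r=0$.

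If $r=0$, then \eqref{eq:key} with $a=0$ is precisely \eqref{eq:stat-p}.

Conversely, suppose that \eqref{eq:stat-p} holds. Put $c\doteq KL\|\M\|/m$, and fix $s\in[t,T)$ such that $\theta\doteq T-s$ satisfies $c\,\theta\le1$. For $\eps>0$, take $h=(0,-\eps\M r)$ in Corollary \ref{cor:expansion}. By \eqref{eq:char}, \eqref{eq:ass}, and Lemma \ref{lem:flow},
\[
\eta_s=0,
\qquad
\dot\eta_s=\eps r,
\qquad
\|\ddot\eta_\sigma\|\le\tfrac{K}{m}\|\eta_\sigma\|\le c\,\eps\|r\|
\quad\forall\,\sigma\in[s,T].
\]
Taylor's formula gives $\|\eta_T-\eps\theta r\|\le\frac12c\,\theta^2\eps\|r\|\le\frac12\eps\theta\|r\|$. Hence
\[
\tfrac12\,\eps\,\theta\,\|r\|^2\le\ip{r}{\eta_T}=o(\eps),
\]
where the equality follows from \eqref{eq:key} and \eqref{eq:stat-p}. Dividing by $\eps$ and letting $\eps\to0$ yields $r=0$.
\end{proof}

\begin{remark}
\label{rem:one-time}
The converse uses \eqref{eq:stat-p} at one time only. Stationarity in the momentum at a single $s\in[t,T)$ with $c\,(T-s)\le1$ therefore implies stationarity at every $s\in[t,T]$. Section \ref{sec:example} shows that some restriction on $T-s$ is necessary.
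\end{remark}

\subsection{Conditions at the initial time}
\label{sec:initial}

The companion results of \cite{BDMY} also reduce to the condition $r=0$. The first is \cite[Corollary 4.12]{BDMY}.

\begin{corollary}
Assume in addition that $V\in C^2$. Statement (i) of Theorem \ref{thm:main} holds if and only if there is a characteristic with $\bar x_t=x$ and $\bar p_t\in\argstat_{p\in\cX}\bar J_T(t,x,p)$ for which the TPBVP
\[
\dot\xi_s=-\M^{-1}\pi_s,
\qquad
\dot\pi_s=\nabla^2V(\bar x_s)\,\xi_s,
\qquad
\xi_t=\xi_T=0,
\qquad
\pi_T=\bar p_T-\nabla\psi(\bar x_T)
\]
has a unique solution on $[t,T]$, and this solution has $\pi_T=0$.
\end{corollary}

\begin{proof}
A solution with $\pi_T=0$ forces $r=0$. Conversely, if $r=0$, then $\bar p_t$ is stationary by \eqref{eq:key}, and the linear system has zero terminal data, so that $(\xi,\pi)\equiv0$ is the unique solution. Now apply Corollary \ref{cor:EL}.
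\end{proof}

The next result, which contains \cite[Theorem 4.15]{BDMY}, imposes separate conditions on the initial position and momentum. To combine them, differentiability of the flow is used for the first time. Its proof is in the Appendix.

\begin{lemma}
\label{lem:C1}
If in addition $V\in C^2$, then $(\sigma,Y)\mapsto\Phi_\sigma(Y)$ is of class $C^1$.
\end{lemma}

\begin{theorem}
\label{thm:initial}
Assume in addition that $V\in C^2$, and let $t\in[0,T]$. A characteristic $(\bar x,\bar p)$ satisfies
\begin{equation}
\label{eq:initial}
\bar p_t\in\argstat_{p\in\cX}\bar J_T(t,\bar x_t,p),
\qquad
\bar x_t\in\argstat_{x\in\cX}\big\{\ip{x}{\bar p_t}-\bar J_T(t,x,\bar p_t)\big\}
\end{equation}
if and only if $r=0$. For $t<T$, this holds if and only if its velocity is a stationary point of $J_T(t,\bar x_t,\cdot)$.
\end{theorem}

\begin{proof}
Let $B:\cX^2\to\cX$ be the position component of $D\Phi_{T-t}(\bar x_t,\bar p_t)$. It is onto, because $\Phi_{T-t}$ has the differentiable inverse $\Phi_{t-T}$. In \eqref{eq:key} with $s=t$, we have $\eta_T=Bh+o(\|h\|)$. Thus \eqref{eq:initial} says that the linear functional $h\mapsto\ip{r}{Bh}$ vanishes on $\{0\}\times\cX$ and on $\cX\times\{0\}$, that is, on all of $\cX^2$. As $B$ is onto, this is equivalent to $r=0$. For $t<T$, a characteristic is determined by $\bar x_t$ and its velocity in $\cU[t,T]$, so the last assertion follows from Corollary \ref{cor:EL}.
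\end{proof}

\subsection{Verification of stationary trajectories}
\label{sec:verify}

For $Y=(x,p)$, set $l(Y)\doteq\frac12\ip{p}{\M^{-1}p}-V(x)$ and $\Psi(Y)\doteq\psi(x)$. The extended Hamiltonian of \cite{BDMY} is $\bar H(Y,Q)\doteq-l(Y)-\ip{Q}{f(Y)}$ for $Y,Q\in\cX^2$, and the associated terminal value problem is
\begin{equation}
\label{eq:PDE}
-\frac{\partial W}{\partial t}+\bar H(Y,\nabla_YW)=0\quad\text{on }(0,T)\times\cX^2,
\qquad
W(T,\cdot)=\Psi .
\end{equation}
The following statement combines \cite[Theorems 4.16, 4.17]{BDMY}. Its first part is the usual method of characteristics, as it is there.

\begin{theorem}
Assume in addition that $V\in C^2$, $\psi\in C^1$, and $T>0$. Then $W=\bar J_T$ is the unique solution of \eqref{eq:PDE} in $C([0,T]\times\cX^2)\cap C^1((0,T)\times\cX^2)$. Moreover, if a characteristic satisfies \eqref{eq:initial} at some $t\in[0,T]$, then its velocity $\bar u$ is a stationary point of $J_T(t,\bar x_t,\cdot)$, and for all $s\in[t,T]$,
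\[
\bar p_s\in\argstat_{p\in\cX}W(s,\bar x_s,p),
\qquad
\bar u_s=-\M^{-1}\bar p_s=-\M^{-1}\nabla_xW(s,\bar x_s,\bar p_s).
\]
\end{theorem}

\begin{proof}
The function $\bar J_T(t,Y)=\int_0^{T-t}l(\Phi_\sigma(Y))\,d\sigma+\Psi(\Phi_{T-t}(Y))$ is $C^1$ by Lemma \ref{lem:C1}. A characteristic passes through every point. Hence, by the chain rule, a function $W$ in the stated class solves the differential equation in \eqref{eq:PDE} exactly when $\frac{d}{ds}W(s,X_s)=-l(X_s)$ on $(0,T)$ along every characteristic $X$. Together with the terminal condition, this is equivalent to
\[
W(s,X_s)=\int_s^Tl(X_\sigma)\,d\sigma+\Psi(X_T)=\bar J_T(s,X_s)
\]
for all $s\in[0,T]$ and all $X$, which proves the first assertion.

If \eqref{eq:initial} holds, then $r=0$ by Theorem \ref{thm:initial}. So $\bar u$ is stationary by Corollary \ref{cor:EL}, and \eqref{eq:key} reads $\nabla_YW(s,\bar x_s,\bar p_s)=(\bar p_s,0)$.
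\end{proof}

\section{A one-dimensional example}
\label{sec:example}

Consider a unit mass on a spring whose stiffness may differ in extension and compression. Take $\cX=\R$, $\M=1$, $\psi(x)=-vx$ with $v\ne0$, and
\[
V(x)\doteq\tfrac12\,\omega_+^2\max(x,0)^2+\tfrac12\,\omega_-^2\min(x,0)^2,
\qquad\omega_\pm>0 .
\]
The standing assumptions hold, and $\omega_+=\omega_-$ gives the linear spring of \cite[Section 5]{BDMY}. The characteristic at rest at the origin has defect $r=-v\neq0$, so its velocity is not stationary on any interval $[t,T]$ with $t<T$.

Suppose that $\theta\doteq T-s$ satisfies $0<\theta\max(\omega_+,\omega_-)\le\pi$. The characteristic through $(0,b)$ at time $s$ stays on one side of the origin and ends at $\eta_T=-b\sin(\omega\theta)/\omega$, where $\omega=\omega_-$ for $b\ge0$ and $\omega=\omega_+$ for $b<0$. Direct integration gives
\[
\bar J_T(s,0,b)=\frac{\sin(\omega\theta)}{\omega}\,v\,b+\frac{\sin(2\omega\theta)}{4\omega}\,b^2=r\,\eta_T+O(b^2),
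\]
in agreement with \eqref{eq:key}.

If $\omega_+\ne\omega_-$, the one-sided derivatives at $b=0$ differ, since $z\mapsto(\sin z)/z$ is strictly decreasing on $(0,\pi]$. Thus Theorem \ref{thm:main} covers problems in which neither the flow nor $\bar J_T$ is differentiable. If instead $\omega_+=\omega_-=\pi/\theta$, then $\bar J_T(s,0,\cdot)\equiv0$, although $r\ne0$. The single time in Remark \ref{rem:one-time} therefore cannot be chosen arbitrarily.

\appendix

\section*{Appendix}

\section{Proofs of Lemmas \ref{lem:flow} and \ref{lem:C1}}

Both arguments are standard. The weighted norm is due to Bielecki \cite{Bi}, and the use of the inverse function theorem on a space of paths follows the idea of Robbin \cite{R}.

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Let $\alpha\doteq\max(1/m,K)$, which is a Lipschitz constant for $f$. Fix a compact interval $I\ni0$, and give $\cE\doteq C(I;\cX^2)$ the norm $\max_{\sigma\in I}e^{-2\alpha|\sigma|}\|Z_\sigma\|$. The map $\Gamma(Z)_\sigma\doteq\int_0^\sigma f(Z_\rho)\,d\rho$ is $\frac12$-Lipschitz on $\cE$, because $\alpha\int_0^{|\sigma|}e^{2\alpha\rho}\,d\rho\le\frac12e^{2\alpha|\sigma|}$. By the contraction principle, $\mathrm{id}-\Gamma$ is a bijection of $\cE$ with a $2$-Lipschitz inverse. The Cauchy problem on $I$ is the equation $(\mathrm{id}-\Gamma)(Z)=Y$, with $Y$ regarded as a constant path. As $I$ is arbitrary, the lemma follows with $L\doteq2e^{2\alpha T}$.
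\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:C1}]
Here $Df$ is continuous. Each $Z\in\cE$ has compact range, so
\[
\max_{\sigma\in I}\|Df(Z_\sigma+H_\sigma)-Df(Z_\sigma)\|\to0\quad\text{as }H\to0\text{ in }\cE .
\]
Hence $\Gamma$ is $C^1$, with $[D\Gamma(Z)H]_\sigma=\int_0^\sigma Df(Z_\rho)H_\rho\,d\rho$. Since $\|D\Gamma(Z)\|\le\frac12$, the inverse function theorem shows that $(\mathrm{id}-\Gamma)^{-1}$ is $C^1$. Thus $D\Phi_\sigma(Y)$ exists and is continuous in $Y$, uniformly in $\sigma\in I$. It is also Lipschitz in $\sigma\in I$ in operator norm, because
\[
D\Phi_\sigma(Y)h=h+\int_0^\sigma Df(\Phi_\rho(Y))\,D\Phi_\rho(Y)h\,d\rho
\]
and the integrand is bounded by a constant multiple of $\|h\|$. Finally, $\partial_\sigma\Phi_\sigma(Y)=f(\Phi_\sigma(Y))$. Both partial derivatives are therefore jointly continuous.
\end{proof}

\end{document}
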